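# Limits to local optimisation of the partial correlation graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the partial correlation graphical lasso (PCGLASSO) aim only for a stationary point of its non-convex objective. This paper shows that even this goal is hard in the worst case. Fix a rational diagonal parameter $c\ge1$ and penalty $\rho>0$. If $\rho\ge c$, a local minimiser is available in closed form. If $\rho<c$, finding an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-complete. Finding only the graph of some stationary point is then CLS-hard, and finding the graph of some local minimiser is PLS-hard. The same hardness results hold for $c>1/2$ and $0<\rho\le1/4$. The hard inputs have polynomial condition number, although the edges that are hard to find carry exponentially small partial correlations. For the same parameters, the alternating algorithm with exact subproblem solutions needs order $\varepsilon^{-1/2}$ iterations from its default start on some inputs of fixed dimension and bounded condition number, while order $\varepsilon^{-2}$ always suffices.

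Let $S$ be the sample covariance matrix of $p$ Gaussian variables, and suppose that a sparse estimate of their precision matrix $\Theta$ is wanted. Factor $\Theta=\xi\Delta\xi$, where $\xi$ is diagonal with entries $\xi_i=\Theta_{ii}^{1/2}$. The off-diagonal entries of $\Delta$ are the negated partial correlations. The PCGLASSO of Carter et al. (2024) minimises

$$F(\Theta)=-\log\det\Delta-2c\sum_i\log\xi_i+\operatorname{tr}(S\xi\Delta\xi)+\rho\sum_{i\ne j}|\Delta_{ij}| \tag{1}$$

over positive definite $\Theta$, where $c,\rho>0$. The *graph* of $\Theta$ joins $i$ and $j$ when $\Delta_{ij}\neq0$. Unlike the graphical lasso, the estimate is scale invariant, but $F$ is convex only in $\Delta$ and $\xi$ separately.

Carter and Molinari (2025) therefore minimise over the two blocks in turn. Their guarantee, which assumes exact subproblem solutions, is convergence to a stationary point, and they assess speed by simulation. Bogdan et al. (2025) use the same outer scheme with different inner solvers. They also give an example with two minimisers, and prove uniqueness when the correlations or the penalties are small enough. The two papers disagree about which implementation is faster, largely over how accurately the problem should be solved. This raises the question of how cheaply any method can reach a stationary point.

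Known hardness results for other non-convex penalties, such as those of Chen et al. (2017), concern global optima. Stationary points are the usual way around them, and can be both accurate and quick to approach under restricted strong convexity (Loh and Wainwright, 2015). Their worst-case complexity is measured by the class CLS (Daskalakis and Papadimitriou, 2011). This class equals PPAD $\cap$ PLS and captures gradient descent on bounded domains (Fearnley et al., 2023). It contains intractable problems under cryptographic assumptions (Hubáček and Yogev, 2017). The class PLS plays the same role for discrete local search.

The closest earlier results are that Karush–Kuhn–Tucker (KKT) points of quadratic programmes are CLS-complete on a box (Fearnley et al., 2024) and on a simplex (Ghosh and Hollender, 2024). We reduce from the latter problem by realising it as the second-order part of (1). Liu et al. (2026) use a similar general strategy for market equilibria. The difficulty here is that $c$ and $\rho$ are fixed, only $S$ can be chosen, and every stationary point must encode a solution, however far it might be from the point of expansion. We know of no earlier lower bound for finding stationary points of the PCGLASSO.

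Section 1 states the complexity results and Section 2 constructs the hard inputs. Section 3 bounds the number of iterations of the alternating algorithm, and Section 4 discusses what remains open. Proofs are in the appendices.

## 1 Complexity of stationary points

Write $W=\Delta^{-1}$ and $\ell_i=\sum_{j\ne i}|\Delta_{ij}|$. A point is *stationary* for $S$ if

$$W=\xi S\xi+(1-c)I+\rho Z-\rho\operatorname{Diag}(\ell) \tag{2}$$

for some symmetric $Z$ with zero diagonal, $|Z_{ij}|\le1$, and $Z_{ij}=\operatorname{sign}\Delta_{ij}$ on edges. Multiplying (2) by $\Delta$ and taking the diagonal gives

$$(S\Theta)_{ii}=c\qquad\text{for all }i. \tag{3}$$

The same calculation shows that (3) and the off-diagonal part of (2) together imply (2). These two conditions express optimality in $\xi$ and in $\Delta$ respectively (compare Bogdan et al., 2025, Lemma 2). Hence the stationary points are the fixed points of the alternating algorithm, and they include all local minimisers. For positive definite $S$ a global minimiser exists.

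A point is *$\varepsilon$-stationary* if it is stationary for some symmetric $S'$ with $\max_{ij}|S'_{ij}-S_{ij}|\le\varepsilon$.

Suppose that $\rho\ge c$ and $S$ is positive definite. Then $\Delta=I$, $\xi_i^2=c/S_{ii}$ is a local minimiser (Bogdan et al., 2025, Remark 1), so there is nothing to compute. We call $(c,\rho)$ *admissible* if $\rho>0$ and

$$\kappa:=\min_{0\le\delta\le1}\Big\{c-\frac{\delta}{1+\delta}-\rho(1-\delta)\Big\}>0. \tag{4}$$

For $c\ge1$ this is exactly the remaining range $0<\rho<c$. It also holds when $c>1/2$ and $0<\rho\le1/4$, because $\delta/(1+\delta)\le1/2-(1-\delta)/4$. Admissibility implies that $\mu:=\min\{1,2c-1\}$ is positive.

**Theorem 1.** *Fix a rational admissible pair $(c,\rho)$, and let the input $S$ be rational and positive definite.*

1. *Finding a rational $\varepsilon$-stationary pair $(\Delta,\xi)$, with $\varepsilon>0$ given in binary, is CLS-complete.*
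2. *Finding the graph of some stationary point is CLS-hard.*
3. *Finding the graph of some local minimiser is PLS-hard.*

*Hardness holds even when the eigenvalues of $S$ lie in $[\mu/4,p^8]$. In parts 2 and 3 it holds even if the output may be wrong on fewer than $p/4$ pairs of vertices.*

The proof is in Appendix D.

Unless all of CLS is solvable in polynomial time, no algorithm therefore finds $\varepsilon$-stationary points in time polynomial in the input length and $\log(1/\varepsilon)$. The theorem covers $c=1$, $\rho=0.1$, the main test setting of Carter and Molinari (2025). It also covers the choice $c=1-4/n$ of Carter et al. (2024) for each fixed $n\ge9$ and $\rho\le1/4$.

## 2 Hard inputs

Let $A$ be a symmetric $m\times m$ matrix with entries in $[-1,1]$, where $m\geq2$. A probability vector $y$ is an *$\eta$-KKT point* of $A$ if

$$y_a>0\quad\Longrightarrow\quad (Ay)_a\le (Ay)_b+\eta\quad\text{for all }b. \tag{5}$$

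The input built from $A$ has $m$ *hubs* $a=1,\dots,m$, each with a nearly identical *twin* $a'=a+m$. These $2m$ variables form the *core* $H$. There is also a set $L$ of $d$ *leaves*, so $p=2m+d$.

**Theorem 2.** *Let $(c,\rho)$ be admissible. There are polynomials $d=d(m)\ge2m$ and $P(m)$ with the following property. Given $A$ and $0<\eta\le1$, put $\tau=\eta/P(m)$. Then there is a matrix $S$, with eigenvalues in $[\mu/4,p^8]$, such that:*

1. *At every $\tau^2$-stationary point and for every leaf $j$, the vector $(-\Delta_{aj})_{a\le m}$ is a positive multiple of an $\eta$-KKT point $y$ of $A$.*
2. *At a stationary point, $y$ is the same for all leaves.*
3. *At a local minimiser, $h^TAh\ge-\eta\|h\|^2$ for every $h$ that sums to zero and vanishes outside the support of $y$.*

*For rational data, a rational such $S$ can be computed in polynomial time. For fixed $\eta$, one can instead choose $S$ to depend continuously on $A$.*

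The mechanism is a competition between hubs. Giving a hub an edge to a leaf raises its $\xi_a$, which makes its other edges cheaper and so creates negative curvature. A strong common factor in the core fixes the total weight of these edges, which imitates the simplex constraint. The twins make the penalty inside the core almost constant, although $\rho$ is not small.

Throughout, $K$ denotes a positive bound that is polynomial in $m$, depends otherwise only on $(c,\rho)$, and may change from line to line. In particular, $K$ does not depend on $d$. We take $d$ to be a polynomial in $m$ large enough for the finitely many comparisons with such bounds made below. The notation $O(\tau^k)$ hides factors polynomial in $m$ and $d$, uniformly in $A$, and $P$ is chosen last. We write $\mathbf 1$ and $J$ for vectors and matrices of ones.

### 2.1 The core

Set

$$w=\frac{\rho^2d}{2c-1},\qquad \beta=d^7,\qquad C_*=2\beta J+wI,$$

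and let $\mathcal B$ be the set of symmetric $m\times m$ matrices $C$ with $\|C-C_*\|_F\le\sqrt w$. For $C\in\mathcal B$, put $\Omega=C^{-1}$ and let $\Lambda$ be diagonal with $\Lambda_{aa}=2-\Omega_{aa}$. The reference precision matrix of the core is

$$\Gamma=\frac12\begin{pmatrix}\Omega+\Lambda&\Omega-\Lambda\\ \Omega-\Lambda&\Omega+\Lambda\end{pmatrix}.$$

It has unit diagonal. For positive definite $M$ indexed by $H$, define

$$\psi(M)=\sum_{i,k\in H}\frac{M_{ik}}{\sqrt{M_{ii}M_{kk}}},\qquad f(M)=-\log\det M+(1-c)\sum_{i\in H}\log M_{ii}-\rho\psi(M).$$

When the off-diagonal entries of $M$ are negative, $f$ is the objective (1) for the core, apart from a constant and the trace term.

### 2.2 The leaves

Define

$$S^0=\begin{pmatrix}S^0_{HH}&\rho J\\ \rho J&cI\end{pmatrix},\qquad S^0_{HH}=-\nabla f(\Gamma)=\Gamma^{-1}-(1-c)I+\rho J-\rho\operatorname{Diag}(\Gamma\mathbf 1).$$

Then $\Theta^0=\Gamma\oplus I$ is stationary for $S^0$, and every edge between the core and a leaf is on the point of entering the graph. The input $S$ is obtained from $S^0$ by raising each hub–leaf entry to $\rho+\tau$. The twin–leaf entries stay at $\rho$.

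### 2.3 Final construction

It remains to choose $C$. Let $\mathcal H=\nabla^2f(\Gamma)$, viewed as an operator on symmetric matrices. Define the symmetric $2m\times2m$ matrices $R$ and $Q$ by

$$Rh=\operatorname{diag}\big(\mathcal H^{-1}\operatorname{Diag}(h)\big),\qquad Q=\Gamma^{-1}-\frac{\rho^2}{2c}J-\frac{\rho^2d}{2}R.$$

The matrix $Q$ will be the quadratic form governing the edges to the leaves. Write $\bar R$ and $\bar Q$ for the blocks indexed by the hubs, and set

$$\Phi(C)=2\beta J+2A-\Lambda^{-1}+\rho^2d\,\bar R,\qquad \beta'=\beta-\frac{\rho^2}{2c}.$$

The hub block of $\Gamma^{-1}$ is $(C+\Lambda^{-1})/2$, so

$$\bar Q=\beta'J+A+\tfrac12\big(C-\Phi(C)\big). \tag{6}$$

**Lemma 1.** *For every $C\in\mathcal B$:*

1. *$0\prec\Gamma\preceq2I$, $\ \Gamma^{-1}\succeq\beta J$, and every entry of $\Gamma^{-1}$ is within $w$ of $\beta$.*
2. *$\Gamma_{ik}\le-1/(4mw)$ for $i\ne k$, and $1+\Gamma_{aa'}\le2/w$.*
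3. *$\mathcal H$ is positive definite and $\|R\|\le K$.*

*Moreover, $\Phi$ maps $\mathcal B$ into the concentric ball of half the radius and is $1/2$-Lipschitz.*

We choose any $C\in\mathcal B$ with $\|C-\Phi(C)\|_F\le\tau$. The exact fixed point of $\Phi$ depends continuously on $A$. For rational data, evaluating $\Phi$ only requires solving linear systems. Iterating from $C_*$ with rounding error at most $\tau/8$ then gives a suitable $C$ in a number of steps logarithmic in $w/\tau$.

Lemma 1 is proved in Appendix A, and the rest of Theorem 2 in Appendix B.

## 3 Alternating algorithm

One iteration of the *exact alternating algorithm* minimises $F$ over $\Delta$ and then over $\xi$. This is the version covered by the convergence guarantee of Carter and Molinari (2025). An *iterate* is the pair held after either update. The following bounds need no complexity assumption.

**Theorem 3.**

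1. *Fix $c,\rho>0$. Suppose that the eigenvalues of $S$ lie in $[\sigma,1/\sigma]$ and $0<\varepsilon\le1$. From any start, the exact alternating algorithm reaches an $\varepsilon$-stationary iterate within $\operatorname{poly}(p,1/\sigma)\,\varepsilon^{-2}$ iterations.*
2. *Fix an admissible $(c,\rho)$. There are a dimension $p$ and constants $\sigma,k_0,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let the start be any continuous function of $S$. Then, for some $S$ with eigenvalues in $[\sigma,1/\sigma]$, no iterate in the first $k_0\varepsilon^{-1/2}$ iterations is $\varepsilon$-stationary.*

The proof is in Appendix C.

Part 2 covers the default start $\Theta=S^{-1}$, as well as the start $\Delta=I$, $\xi_i^2=c/S_{ii}$. In particular, the algorithm has no linear rate of approach to stationarity whose constants depend only on the dimension and the extreme eigenvalues of $S$.

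## 4 Discussion

The alternating algorithm already has polynomial dependence on $1/\varepsilon$. For admissible parameters, Theorem 3 shows that a continuous choice of starting values cannot make this dependence logarithmic. Theorem 1 shows that a different algorithm cannot do so at polynomial cost either, unless CLS is tractable. The obstruction remains when only the selected graph is wanted, and for $c\geq1$ it covers every $\rho>0$ for which the empty graph is not automatically a solution.

These are worst-case statements. In the inputs used for Theorem 1 the hub–leaf partial correlations are exponentially small. The theorem thus concerns graph selection and high accuracy, and does not say that a coarse approximation to $\Theta$ is hard.

The gap between the exponents $1/2$ and $2$ in Theorem 3 is left open. So is the complexity for non-admissible pairs with $\rho<c<1$. These include the values $c\le1/2$ that the existence theorem of Carter and Molinari (2025) calls for when $p\ge2(n-1)$.

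## References

Bogdan, M., Chojecki, A., Hejný, I., Kołodziejek, B. and Wallin, J. (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Carter, J. S. and Molinari, C. (2025). Existence and optimisation of the partial correlation graphical lasso. arXiv:2510.25712.

Carter, J. S., Rossell, D. and Smith, J. Q. (2024). Partial correlation graphical LASSO. *Scandinavian Journal of Statistics* 51.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y. and Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*.

Daskalakis, C. and Papadimitriou, C. (2011). Continuous local search. *SODA*.

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39.

Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R. (2023). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70.

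Fearnley, J., Goldberg, P. W., Hollender, A. and Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. *STOC*.

Ghosh, A. and Hollender, A. (2024). The complexity of symmetric bimatrix games with common payoffs. arXiv:2410.08031.

Hubáček, P. and Yogev, E. (2017). Hardness of continuous local search: query complexity and cryptographic lower bounds. *SODA*.

Liu, Q., Ma, S., Tao, Y., Yang, M. and Zheng, W. (2026). Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16.

Schäffer, A. A. and Yannakakis, M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20.

Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.

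# Appendices

## A Proof of Lemma 1

We have $C\succeq2\beta J+wI/2$, so $\|\Omega\|\le2/w$ and $I\preceq\Lambda\preceq2I$. The matrix $\Gamma$ is orthogonally similar to $\Omega\oplus\Lambda$. Its inverse has the same block form, with $C$ and $\Lambda^{-1}$ in place of $\Omega$ and $\Lambda$. This gives part 1.

The off-diagonal entries of $C_*^{-1}$ equal $-2\beta/\{w(w+2m\beta)\}\le-1/\{(m+1)w\}$. Also $\|\Omega-C_*^{-1}\|\le2w^{-3/2}$. Hence $\Omega_{ab}\le-1/(2mw)$ for $a\neq b$. Together with $\Gamma_{aa'}=\Omega_{aa}-1$, this gives part 2.

For the rest we use whitened coordinates

$$X=\Gamma^{-1/2}M\Gamma^{-1/2},\qquad \|U\|_\Gamma=\|\Gamma^{-1/2}U\Gamma^{-1/2}\|_F,\qquad g_i=\Gamma^{1/2}e_i.$$

The $g_i$ are unit vectors, and

$$M_{ik}=g_i^TXg_k,\qquad \sum_ig_ig_i^T\preceq2I,\qquad \|g_a+g_{a'}\|\le2w^{-1/2}. \tag{7}$$

The next lemma is the reason for introducing twins.

**Lemma 2.** *Let $K_0\ge1$ be polynomial in $m$. On the convex set $\{0\prec M\preceq K_0\Gamma,\ \min_iM_{ii}\ge1/K_0\}$, the first three derivatives of $\psi$ are bounded by $K/w$ with respect to $\|\cdot\|_\Gamma$.*

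*Proof.* Write $\psi=z(X)^TXz(X)$, where $z(X)=\sum_i\phi(g_i,X)$ and $\phi(g,X)=g/\sqrt{g^TXg}$. Since $\phi$ is odd in $g$,

$$z(X)=\sum_{a=1}^m\{\phi(g_a,X)-\phi(-g_{a'},X)\}.$$

On the segment from $g_a$ to $-g_{a'}$ we have $\sqrt{g^TXg}\ge K_0^{-1/2}-2\sqrt{K_0/w}\ge K_0^{-1/2}/2$. So the derivatives of $\phi$ up to order four are bounded there by $K$. By the mean value theorem and (7), $z$ and its first three derivatives are bounded by $Kw^{-1/2}$. Every term in a derivative of $z^TXz$ contains two such factors. ∎

Write $\mathcal H=\mathcal H_0-\rho\nabla^2\psi(\Gamma)$, where

$$\langle U,\mathcal H_0U\rangle=\|U\|_\Gamma^2-(1-c)\sum_iU_{ii}^2.$$

If $Y=\Gamma^{-1/2}U\Gamma^{-1/2}$, then $\sum_iU_{ii}^2\le\sum_ig_i^TY^2g_i\le2\|U\|_\Gamma^2$ by (7). In whitened coordinates we therefore have $\mathcal H_0\succeq\mu I$, and $\mathcal H\succeq\mu I/2$ by Lemma 2.

Define $R_0$ like $R$, but using $\mathcal H_0$. Solving $\mathcal H_0U=\operatorname{Diag}(h)$ gives

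$$R_0=\{I-(1-c)G\}^{-1}G,\qquad G=\Gamma\circ\Gamma,$$

where $\circ$ is the entrywise product. Here $0\preceq G\preceq2I$, so the inverse has norm at most $1/\mu$. The matrix $G$ is within $K/w$ of $G_\infty=\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$, and $G_\infty^2=2G_\infty$. So $R_0$ is within $K/w$ of $G_\infty/(2c-1)$.

Let a dot denote differentiation in $C$ along a direction of unit Frobenius norm. From $\dot\Omega=-\Omega\dot C\Omega$ we get $\|\dot\Gamma\|_F\le K/w^2$ and $\|\dot\Gamma\|_\Gamma\le K/w$. In particular, $\|\dot R_0\|\le K/w^2$. Next,

$$\mathcal H^{-1}-\mathcal H_0^{-1}=\rho\,\mathcal H^{-1}\,\nabla^2\psi(\Gamma)\,\mathcal H_0^{-1}.$$

Fix the whitening at the current $\Gamma$. The two outer factors and their derivatives with respect to the base point are bounded by $K$. By Lemma 2, the middle factor and its derivative are bounded by $K/w$. Therefore $\|R-R_0\|\le K/w$ and $\|\dot R-\dot R_0\|\le K/w^2$.

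This proves part 3. It also shows that

$$\Phi(C)-C_*=2A-\Lambda^{-1}+\rho^2d\,\{\bar R-I/(2c-1)\}$$

has norm at most $K\le\sqrt w/2$ and derivative at most $K/w\le1/2$. ∎

## B Proof of Theorem 2

Let $\Theta$ be stationary for $S'$, where $\max_{ij}|S'_{ij}-S_{ij}|\le\varepsilon\le\tau^2$. Write $M=\Theta_{HH}$ and $\ell_L=\sum_{j\in L}\ell_j$. For each leaf $j$, let $x_j$ be the vector with entries $x_{ij}=-\Delta_{ij}$, $i\in H$. Steps 1–4 show that $\Theta$ must be close to $\Theta^0$. Steps 5–7 expand around that point.

**Step 1: the leaves carry little weight and are not joined to each other.** Lemma 1 gives $\Gamma^{-1}-(1-c)I\succeq\mu\Gamma^{-1}$ and $\|\Gamma\mathbf 1\|^2\le2\,\mathbf 1^T\Gamma\mathbf 1\le2/\beta$. For $u\in\mathbb R^H$ and $v\in\mathbb R^L$ it also gives $|u^TJv|\le\sqrt{d/\beta}\,(u^T\Gamma^{-1}u)^{1/2}\|v\|$. Since $c\geq\mu$, it follows that

$$S'\succeq\frac\mu2(\Gamma^{-1}\oplus I)\succeq\frac\mu4I. \tag{8}$$

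The same holds for $S$, whose absolute row sums are at most $5m\beta\le p^8$. This proves the eigenvalue bounds.

By (3), $\operatorname{tr}(S'\Theta)=cp$. Then (8) gives $\operatorname{tr}(\Gamma^{-1}M)+\operatorname{tr}\Theta_{LL}\le Kd$. Hence the entries of $\Theta$ are at most $Kd$ in absolute value, $\mathbf 1^TM\mathbf 1\le Kd/\beta$, and $\mathbf 1^T\Theta_{LL}\mathbf 1\le Kd^2$. By the Cauchy–Schwarz inequality,

$$|\mathbf 1^T\Theta_{HL}\mathbf 1|\le K\sqrt{d^3/\beta}=K/d^2.$$

For a leaf $j$, equations (3) and (2) give two expressions,

$$c(\xi_j^2-1)=-\rho\sum_{i\in H}\Theta_{ij}+O(\tau)=W_{jj}-1+\rho\ell_j+O(\tau). \tag{9}$$

Summing over $j$ and using $W_{jj}\ge1$ yields $\ell_L\le K/d^2$, $W_{jj}\le2$ and $\xi_j\le2$.

Summing (3) over the core gives $\operatorname{tr}(S'_{HH}M)\le K$, so $M\preceq K\Gamma$ by (8). Thus every $\xi_i$ is at most $K$, and (2) shows that $|W_{ij}|\le K$ whenever $j\in L$.

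For distinct leaves $j,k$, the identity $(W\Delta)_{jk}=0$ now gives $|W_{jk}|\le K\ell_k\le K/d^2$. But $\rho Z_{jk}=W_{jk}+O(\tau)$, so $|Z_{jk}|<1$. Hence $\Delta_{LL}=I$.

**Step 2: the core diagonal is bounded below.** Let $u=e_a-e_{a'}$, $\delta=|\Delta_{aa'}|$ and $v=\xi_a^{-2}+\xi_{a'}^{-2}$. A principal block of $\Theta^{-1}$ dominates the inverse of the corresponding block of $\Theta$. Combining this with (2) and $\ell_a,\ell_{a'}\ge\delta$ gives

$$\frac{v}{1+\delta}\le u^T\Theta^{-1}u\le u^TS'u+\{1-c+\rho(1-\delta)\}v.$$

By admissibility, $\kappa v\le u^TS'u$. The right side is at most $K$, because $u^T\Gamma^{-1}u=2/\Lambda_{aa}$. Hence $M_{ii}\ge1/K$ for all $i\in H$, and Lemma 2 applies on the segment from $\Gamma$ to $M$.

**Step 3: the core is close to $\Gamma$.** Put $V=\xi_{HH}^{-1}$, $\lambda_i=\sum_{j\in L}|\Delta_{ij}|$ and $N=(\Theta^{-1})_{HH}-M^{-1}\succeq0$. Multiplying the core block of (2) by $V$ on both sides gives

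$$\nabla f(M)-\nabla f(\Gamma)+\rho B=N+\rho V^2\operatorname{Diag}(\lambda)+S^0_{HH}-S'_{HH}, \tag{10}$$

where

$$B_{ik}=\frac{1+Z_{ik}}{\xi_i\xi_k}\quad(i\ne k),\qquad B_{ii}=-\xi_i^{-2}\sum_{k\in H\setminus\{i\}}(1+Z_{ik})\Delta_{ik}.$$

We take the inner product of (10) with $M-\Gamma$. Let $r=\|M-\Gamma\|_\Gamma=\|X-I\|_F$.

First, $\langle B,M\rangle=0$. The off-diagonal entries of $B$ are non-negative and its diagonal entries are non-positive, so $\langle B,\Gamma\rangle\le0$ by Lemma 1. Hence $\langle B,M-\Gamma\rangle\ge0$.

Second, by Lemma 2,

$$\langle\nabla f(M)-\nabla f(\Gamma),M-\Gamma\rangle\ge\operatorname{tr}(X+X^{-1}-2I)-(1-c)\sum_i(M_{ii}+M_{ii}^{-1}-2)-Kr^2/w.$$

We have $0\le M_{ii}+M_{ii}^{-1}-2\le g_i^T(X+X^{-1}-2I)g_i$. By (7), the first two terms together are at least $\mu\operatorname{tr}(X+X^{-1}-2I)$. This is at least $r^2/K$, because $X\preceq KI$. For large $d$ the last term is absorbed.

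Third, $M-\Gamma\preceq rM$, and $\langle N,M\rangle=-\sum_{i\in H,j\in L}W_{ij}\Delta_{ij}\le K\ell_L$. Hence $\langle N,M-\Gamma\rangle\le K\ell_Lr$. The other terms on the right of (10) contribute at most $\{K\ell_L+O(\tau)\}r$.

Together these bounds give $r\le K\ell_L+O(\tau)$. Using $|M_{ii}-1|\le r$ for the core and (9) for the leaves, we conclude that

$$\|M-\Gamma\|_\Gamma+\max_i|\xi_i-1|\le K\ell_L+O(\tau). \tag{11}$$

**Step 4: the edges to the leaves have one sign and size $O(\tau)$.** For $i\in H$ and $j\in L$, the identity $(W\Delta)_{ij}=0$ and (2) give

$$(W_{HH}x_j)_i=\xi_i\xi_jS'_{ij}+\rho Z_{ij}. \tag{12}$$

By (2) and Lemma 1, $|W_{ik}-\beta\xi_i\xi_k|\le Kd$ for $i,k\in H$. Put $t_j=\beta\sum_{k\in H}\xi_kx_{kj}$ and $\ell_*=\max_{j\in L}\ell_j$. Since $\ell_L\le d\ell_*$, equations (11) and (12) imply

$$|\xi_it_j-\rho(1+Z_{ij})|\le Kd\,\ell_*+O(\tau)\le K/d. \tag{13}$$

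Also, every $\xi_i$ lies in $[0.9,1.1]$.

Suppose that some $x_{ij}<0$. Then $Z_{ij}=1$, so $t_j\ge\rho$. Now (13) forces $Z_{kj}>-1$, and hence $x_{kj}\le0$, for every $k\in H$. This gives $t_j\le0$, a contradiction. So $x_j\ge0$, and $\xi_it_j\ge\beta\ell_j/2$.

If $\ell_*>0$, choose $j$ attaining it and $i$ with $x_{ij}>0$. Then $Z_{ij}=-1$, and (13) gives $\beta\ell_*/2\le Kd\,\ell_*+O(\tau)$. Hence $\ell_*=O(\tau)$, and by (11),

$$\Theta=\Theta^0+O(\tau). \tag{14}$$

In particular, all off-diagonal entries of $M$ are negative, so $B=0$. The eigenvalues of $\Theta^0$ and their reciprocals are polynomially bounded, and hence so are the constants in the Taylor expansions below.

**Step 5: the leaves agree.** For $i\in H$ put $q_i=\xi_iS_{ij}$, which does not depend on the leaf $j$. Consider the function

$$(t,x)\mapsto-2c\log t+ct^2-2tq^Tx+x^TW_{HH}x+2\rho\|x\|_1.$$

This is a lasso with unknown variance, in the parameterisation of Städler et al. (2010). By (3) and (12), it has a subgradient of size $O(\varepsilon)$ at each $(\xi_j,x_j)$. By (14) and Lemma 1, the matrix of its quadratic part is

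$$\begin{pmatrix}c&-\rho\mathbf 1^T\\-\rho\mathbf 1&\Gamma^{-1}\end{pmatrix}+O(\tau)\succeq I/4.$$

Strong convexity gives $x_j-x_k=O(\varepsilon)$ for all leaves $j,k$. Taking $\varepsilon=0$ gives the agreement claimed in part 2.

**Step 6: first-order conditions.** Fix a leaf $j$ and write $x=x_j$. Then $\lambda=dx+O(\tau^2)$. Also $N=M^{-1}\Theta_{HL}(\Theta^{-1})_{LL}\Theta_{LH}M^{-1}=O(\tau^2)$. So (10) becomes

$$\mathcal H(M-\Gamma)=\rho d\operatorname{Diag}(x)+O(\tau^2).$$

This equation, and (3) at $j$, give

$$\xi_i=1+\frac{\rho d}{2}(Rx)_i+O(\tau^2)\quad(i\in H),\qquad \xi_j=1+\frac{\rho}{2c}\mathbf 1^Tx+O(\tau^2).$$

Substituting in (12),

$$(Qx)_i-\tau\,\mathbb 1\{i\le m\}+O(\tau^2)=\rho(1+Z_{ij}). \tag{15}$$

The right side is non-negative, and it is zero when $x_i>0$.

By Lemma 1, every entry of $Q$ lies in $[\beta/2,2\beta]$. Applying (15) to a hub gives $\mathbf 1^Tx\ge\tau/(4\beta)$. For a twin $i$ it follows that $(Qx)_i\ge\tau/8$, so $x_i=0$. Thus $y=(x_a)_{a\le m}/\mathbf 1^Tx$ is a probability vector.

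Let $y_a>0$ and let $b$ be any hub. Subtract the two corresponding equations in (15), divide by $\mathbf 1^Tx$ and use (6). The result is $(Ay)_a\le(Ay)_b+O(\tau)$, which proves part 1.

**Step 7: second-order conditions.** Let $\tilde F$ be the smooth function obtained from $F$ by dropping the penalty on pairs of leaves and replacing every other $|\Delta_{ik}|$ by $-\Delta_{ik}$.

Let $\Theta$ be a local minimiser, and take $h$ as in part 3, extended by zero to the twins. Define a symmetric direction $U$ by

$$U_{HH}=\rho d\,\mathcal H^{-1}\operatorname{Diag}(h),\qquad U_{HL}=-h\mathbf 1^T,\qquad U_{LL}=0.$$

By part 2, $U$ changes only non-zero entries of $\Theta$. So $F=\tilde F$ along this direction near $\Theta$, and $\nabla^2\tilde F(\Theta)[U,U]\ge0$. Direct differentiation, with $\mathbf 1^Th=0$, gives

$$\nabla^2\tilde F(\Theta^0)[U,U]=\langle U_{HH},\mathcal HU_{HH}\rangle+2d\,h^T\Gamma^{-1}h-2\rho d\sum_{i\in H}h_iU_{ii}=2d\,h^TQh.$$

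By (14) and (6), $h^TAh\ge-O(\tau)\|h\|^2$. This proves part 3. ∎

## C Proof of Theorem 3

**Part 1.** Here $\Pi$ denotes a bound polynomial in $p$ and $1/\sigma$, which may change from line to line. We regard $\xi$ as a vector.

By the Schur product theorem, the eigenvalues of $S\circ\Delta$ lie in $[\sigma,1/\sigma]$. A minimiser over $\xi$ satisfies $\xi_i\{(S\circ\Delta)\xi\}_i=c$. Hence $\|\xi\|^2\le cp/\sigma$ and $\xi_i\ge c\sigma/\|\xi\|$ (compare Bogdan et al., 2025, Theorem 1). After one iteration, $\xi$ therefore stays in a box $\mathcal C=[1/\Pi,\Pi]^p$.

The $\xi$-subproblem is $2\sigma$-strongly convex. The $\Delta$-subproblem is $p^{-2}$-strongly convex, because $\|\Delta\|\le p$. Let $\Delta(\xi)$ be its solution, let $T(\xi)$ be the next value of $\xi$, and let $E(\xi)$ be the objective at $(\Delta(\xi),\xi)$. Comparison with $\Delta=I$, together with $\det\Delta\le1$, gives $|E|\le\Pi$ on $\mathcal C$. Strong convexity shows that $\Delta(\cdot)$, $T$ and $E$ are $\Pi$-Lipschitz there, and that

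$$E(T(\xi))\le E(\xi)-\sigma\|T(\xi)-\xi\|^2. \tag{16}$$

At $(\Delta(\xi),\xi)$ the off-diagonal part of (2) holds exactly, and (3) holds up to $\Pi\|T(\xi)-\xi\|$. This error can be removed by changing only the diagonal of $S$. Thus

$$(\Delta(\xi),\xi)\ \text{ is }\ \Pi\|T(\xi)-\xi\|\text{-stationary}. \tag{17}$$

Summing (16) over the iterations proves part 1.

**Part 2.** Apply Theorem 2 with $m=2$, $\tau=\sqrt\varepsilon$ and

$$A_s=8\eta\begin{pmatrix}s-1&0\\0&-s-1\end{pmatrix},\qquad -2\le s\le2,$$

choosing the input $S_s$ continuously in $s$. The dimension, the eigenvalue bounds and all hidden factors are now constants.

Consider an $\varepsilon$-stationary point and a fixed leaf $j$, and put $t=y_1-y_2$. Since $(A_sy)_1-(A_sy)_2=8\eta(s-t)$, condition (5) says that

$$t<1\ \Rightarrow\ t\le s+\tfrac18,\qquad t>-1\ \Rightarrow\ t\ge s-\tfrac18. \tag{18}$$

Because $A_s=O(\tau)$, equation (15) also gives $\mathbf 1^Tx=\tau/\beta'+O(\tau^2)$.

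All such points have nearly the same objective value. To see this, let $U=\Theta-\Theta^0$ and take $\tilde F$ as in Step 7. We have $\nabla\tilde F(\Theta^0)=S-S^0$. On the support of $\Theta$, which contains that of $U$, we have $\nabla\tilde F(\Theta)=S-S'$. The trapezoid rule gives

$$F(\Theta)-F(\Theta^0)=\tfrac12\langle S-S^0,U\rangle+O(\tau^3)=-d\tau^2/\beta'+O(\tau^3).$$

This applies to a global minimiser too. So every $\varepsilon$-stationary point has objective value within $O(\tau^3)$ of the minimum.

Put $k=\lfloor k_0/\tau\rfloor$. Suppose that for every $s$ some iterate in the first $k$ iterations is $\varepsilon$-stationary. Each later update of $\Delta$ lowers $F$ by at least its squared length divided by $2p^2$. By the Cauchy–Schwarz inequality, $\Delta$ moves by $O(\sqrt{k\tau^3})=O(\sqrt{k_0}\,\tau)$ between that iterate and iteration $k$. For small enough $k_0$ and $\varepsilon_0$, the number

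$$\hat t(s)=\beta'\big(\Delta^{(k)}_{2j}-\Delta^{(k)}_{1j}\big)/\tau$$

is therefore within $1/8$ of some $t\in[-1,1]$ satisfying (18).

The start and the subproblem solutions depend continuously on the input, so $\hat t$ is continuous in $s$. By (18), $\hat t(-2)\ge7/8$, and $\hat t$ takes no value in $(1/4,7/8)$ for $s\le0$. Hence $\hat t(0)\ge7/8$. The same argument from $s=2$ gives $\hat t(0)\le-7/8$, a contradiction. ∎

## D Proof of Theorem 1

**CLS-hardness.** Finding an $\eta$-KKT point of a rational symmetric matrix, with $\eta$ in binary, is CLS-complete (Ghosh and Hollender, 2024, Theorem 3). Rescale the entries into $[-1,1]$ and apply Theorem 2.

The graph of any $\tau^2$-stationary point reveals the support $Y$ of an $\eta$-KKT point. Consider probability vectors $y$ that vanish outside $Y$ and satisfy $(Ay)_a\le(Ay)_b+\eta$ for all $a\in Y$ and all $b$. These conditions form a feasible linear programme, and each solution is an $\eta$-KKT point. This proves hardness in parts 1 and 2.

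At a stationary point each hub is joined to all $d\ge p/2$ leaves or to none. A majority vote therefore recovers $Y$ from a graph with fewer than $p/4$ errors.

**PLS-hardness.** It is PLS-complete to find a cut of a weighted graph that cannot be increased by moving one vertex (Schäffer and Yannakakis, 1991). Let the graph have $k$ vertices and integer weights $0\le\omega_{ij}\le\omega$, where $\omega\geq1$ and $\omega_{ii}=0$. Use $m=2k$ coordinates $y_{i\pm}$, and write $s_i=y_{i+}+y_{i-}$ and $t_i=y_{i+}-y_{i-}$. Define $A$ and $\eta$ by

$$y^TAy=\frac12\sum_is_i^2+\theta\Big(\sum_{i,j}\omega_{ij}t_it_j-\frac14\sum_it_i^2\Big),\qquad \theta=\frac1{50k^2\omega^2},\qquad \eta=\frac\theta{4k}.$$

Then $(Ay)_{i\pm}=s_i/2\pm\theta u_i$, where $u_i=\sum_j\omega_{ij}t_j-t_i/4$ satisfies $|u_i|\le\omega$.

Let $y$ come from a local minimiser. The direction $h=e_{i+}-e_{i-}$ has $h^TAh=-\theta<-\eta\|h\|^2$. By part 3 of Theorem 2, at most one of $y_{i+}$ and $y_{i-}$ is positive.

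Applying (5) at the largest $s_i$ shows that any two of the $s_i$ differ by at most $5\theta\omega$. Hence $|ks_i-1|\le1/(10k\omega)$ for all $i$. Exactly one of $y_{i\pm}$ is therefore positive, and the graph of the local minimiser determines signs $z_i$ with $t_i=z_is_i$.

Comparing the coordinates $i+$ and $i-$ in (5) gives $kz_iu_i\le1/8$. Consequently

$$z_i\sum_j\omega_{ij}z_j\le\frac18+\frac{ks_i}{4}+\frac1{10}<1.$$

The left side is the gain from moving vertex $i$. It is an integer, so it is at most zero, and $z$ is a locally maximal cut.

**Membership in CLS.** We use the notation of Appendix C, part 1. For a rational positive definite input, $\sigma$ can be chosen with polynomial bit length.

For $\xi\in\mathcal C$, the off-diagonal entries of $W=\Delta(\xi)^{-1}$ are bounded by $\Pi$, by (2). So are the diagonal entries, because $(W\Delta)_{ii}=1$. Hence $\Delta(\xi)\succeq I/\Pi$. Both subproblems can thus be restricted to explicit convex bodies on which they are Lipschitz and strongly convex. The ellipsoid method evaluates $\Delta(\cdot)$, $T$ and $E$ to accuracy $\gamma$ in time polynomial in the input length and $\log(1/\gamma)$.

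Round $T$ and $E$ on a grid of mesh $\gamma$ in $\mathcal C$. Moving to the rounded $T(\xi)$ for as long as the rounded $E$ decreases is a PLS problem. By (16), its solutions satisfy $\|T(\xi)-\xi\|^2\le\Pi\gamma$.

Piecewise linear interpolation of the rounded $T$ gives a self-map of $\mathcal C$ that is computable in polynomial time, is $\Pi$-Lipschitz, and lies within $\Pi\gamma$ of $T$. Finding a point that such a map moves by at most $\gamma$ is in PPAD (Etessami and Yannakakis, 2010).

In either case, (17) shows that $(\Delta(\xi),\xi)$ is $\varepsilon/2$-stationary for a suitable $\gamma=\varepsilon^2/\Pi$, where we may assume $\varepsilon\le1$. To obtain a rational output, approximate the off-diagonal entries of $\Delta(\xi)$ within $\gamma$, and set those of magnitude at most $\gamma$ to zero. The surviving entries have the correct signs, so the same $Z$ can be used in (2). The resulting pair is $\varepsilon$-stationary. The problem therefore lies in PPAD $\cap$ PLS, which equals CLS (Fearnley et al., 2023). ∎
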